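\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\rvX}{\vec{X}}
\newcommand{\rvY}{\vec{Y}}
\newcommand{\rvZ}{\vec{Z}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\frob}{\mathrm{F}}
\newcommand{\idx}{\mathrm{idx}}
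\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\CHM}{\widehat{\mC}_{\mathrm{HM}}}

\title{Bounding the Error of an $\cH$-Matrix Covariance Estimator\\ with Fourth Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the HCov estimator of Armstrong, Damle, and Otto, which recovers an asymptotically smooth covariance matrix from few samples by projecting blocks of the sample covariance onto polynomials. The original proof of its Frobenius norm error bound rests on a concentration inequality for Gaussian random matrices. We give a short, self-contained proof in which the only probabilistic facts are the variance of an average and the fourth moment of a scalar Gaussian. The resulting bound is slightly stronger: the bias term loses its dependence on the tree depth, and the sampling term is proportional to the reciprocal of the sample size for every sample size. The same proof covers non-Gaussian samples of bounded kurtosis.
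\end{abstract}

\section{Introduction}

How much probability theory is needed to explain why a hierarchically rank structured covariance matrix can be learned from few samples? Armstrong, Damle, and Otto \cite{ado} recently introduced an estimator for such matrices, called HCov. Their main theorem \cite[theorem 3.1]{ado} shows that its sample complexity is governed by the size of the leaf clusters, the dimension of a polynomial space, and the depth of a tree. To prove this, they embed each block of the error in a larger symmetric matrix, whiten the samples, and pass from the Frobenius norm to the spectral norm. They then invoke a tail bound for Gaussian random matrices, integrate it, and treat singular covariances separately. We know of no other proof.

The purpose of this paper is to show that all of those steps can be omitted. Each block of HCov is an average of independent rank-one matrices, so its mean squared Frobenius error is controlled by the second moment of a single summand. That second moment is at most an average of two terms of the form $\E\|\mP\rvZ\|_2^4$, where $\rvZ$ is a centered Gaussian vector and $\mP$ is an orthogonal projector. One application of the Cauchy--Schwarz inequality gives
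\[
\E\|\mP\rvZ\|_2^4 \leq 3\,\mathrm{rank}(\mP)\,\|\mathrm{Cov}[\rvZ]\|_\frob^2,
\]
and this already has the dependence on the rank and on the Frobenius norm that the theorem requires. What remains is a Taylor expansion and a count of lattice points.

Section~\ref{sec:background} reviews earlier work and fixes notation. Section~\ref{sec:hcov} defines the estimator and states the error bound (Theorem~\ref{thm:main}), which contains \cite[theorem 3.1]{ado} in full. Appendices~\ref{app:poly} and~\ref{app:main} give the entire proof, and they use no result from the works cited.

\section{Background} \label{sec:background}

In this section, we identify the earlier ideas on which our argument draws, and we recall the trees from which HCov is built.

\subsection{Analyzing Projected Sample Covariances}

The relevant literature falls into three groups.
\begin{enumerate}
\item \underline{Projection estimators.} Bigot, Biscay, Loubes, and Mu\~niz-Alvarez \cite{bigot} project the sample covariance on both sides onto one space of basis functions. They write its Frobenius risk exactly as a squared bias plus a variance involving fourth moments, and we apply the same decomposition to each block. Closer to our setting, D\"olz \cite{doelz} studies the orthogonal projection of the sample covariance onto a space of $\cH^2$-matrices. His bound also consists of an approximation term and a Monte Carlo term, the latter measured by a Sobolev norm of the kernel.

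\item \underline{Masked estimators.} Levina and Vershynin \cite{levina} and Chen, Gittens, and Tropp \cite{chen} bound the sampling error of an entrywise masked sample covariance in terms of the sparsity of the mask. The second of these papers uses moment assumptions in place of Gaussianity. Both concern the spectral norm, for which random matrix tools are natural.

\item \underline{Hierarchical matrices.} Taylor approximation of asymptotically smooth kernels is classical. Our Lemma~\ref{lem:poly} is \cite[lemma 3.1]{ado}, which is adapted from Bebendorf \cite[lemma 3.15]{bebendorf}; we prove it by expanding along a line segment. The number of blocks in which one cluster can appear is the \emph{sparsity constant} of Grasedyck and Hackbusch \cite{grasedyck}, and Lemma~\ref{lem:count} is a standard type of bound for it.
\end{enumerate}
From \cite{ado} we also keep the overall plan, which is to bound the error on one block and then sum over the tree. Our contribution is the proof of the one-block bound (Lemma~\ref{lem:local}), which replaces lemma E.1, lemma E.2, and theorem E.1 of that paper, together with shorter arguments for the other steps.

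\subsection{Hierarchical Rank Structure}

Fix a domain $\Omega \subseteq [-1,1)^d$, grid points $\vr_1, \ldots, \vr_n \in \Omega$, a depth $L \geq 1$, and a parameter $\eta > 0$. Level $1$ consists of the cube $R_1 = [-1,1)^d$. For $\ell < L$, each cube at level $\ell$ is bisected in every coordinate to give $2^d$ half-open children at level $\ell + 1$. The \emph{cluster tree} has a node $\Omega_i = R_i \cap \Omega$ for each of these cubes $R_i$. We write $\idx(\Omega_i)$ for the indices of the grid points in $\Omega_i$, and we set $n_i = |\idx(\Omega_i)|$. Nodes with $n_i = 0$ contribute only empty blocks, so we discard them.

\begin{definition}
A pair $(\Omega_i, \Omega_j)$ is \emph{admissible} if
\[
\max\{\diam(\Omega_i), \diam(\Omega_j)\} \leq \eta \cdot \dist(\Omega_i, \Omega_j)
\]
in the Euclidean metric. The \emph{block tree} is grown from the root $(\Omega_1, \Omega_1)$ as follows. A pair is a leaf if it is admissible or lies at level $L$. Otherwise, its children are all pairs consisting of a child of $\Omega_i$ and a child of $\Omega_j$.
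\end{definition}

Let $\mathcal{X}$ be the set of $(i,j)$ such that $(\Omega_i,\Omega_j)$ is a leaf. By construction, $\mathcal{X}$ is symmetric, the two members of a leaf have the same level, and the sets $\idx(\Omega_i) \times \idx(\Omega_j)$ with $(i,j) \in \mathcal{X}$ partition $\{1, \ldots, n\}^2$.

\section{The $\cH$-Matrix Covariance Estimator} \label{sec:hcov}

We now describe the estimation problem and the estimator of \cite{ado}, and then state the error bound.

\subsection{Problem Formulation}

Let $\cC : \Omega \times \Omega \to \R$ be a symmetric positive semidefinite kernel, and put $\|\cC\|_\infty = \sup_{\Omega \times \Omega} |\cC|$. The matrix to be estimated is $\mC = [\cC(\vr_a, \vr_b)]_{a,b=1}^n$, and the data are independent samples $\rvX_1, \ldots, \rvX_m \sim \mathcal{N}(\mathbf{0}, \mC)$. The kernel is required to be \emph{asymptotically smooth}, in the following sense.

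\begin{assumption} \label{as:smooth}
The kernel $\cC$ extends to a function $\cC_*$ on $[-1,1)^d \times [-1,1)^d$ that is analytic off the diagonal.\footnote{In \cite[assumption 3.1]{ado} the region of analyticity is printed with $(0,1)^d$ in place of $[-1,1)^d$. We read this as a misprint, since the proof there expands $\cC_*$ on arbitrary cubes $R_i$.} There are constants $c, \gamma > 0$ such that, for all multi-indices $\alpha$ and all distinct $\vx, \vy \in \Omega$,
\[
\max\{ |\partial_\vx^\alpha \cC_*(\vx,\vy)|,\, |\partial_\vy^\alpha \cC_*(\vx,\vy)| \} \leq c\, \|\cC\|_\infty \frac{|\alpha|!\, \gamma^{|\alpha|}}{\|\vx - \vy\|_2^{|\alpha|}}.
\]
\end{assumption}

\subsection{Estimation via Blockwise Projection}

Fix an integer $k \geq 1$. The next lemma says that the columns of an admissible block are close to polynomials of degree less than $k$. Throughout, we abbreviate
\[
q = \eta\gamma\sqrt{d}, \qquad \delta = \frac{c\, q^k}{1 - q}\, \|\cC\|_\infty.
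\]

\begin{lemma} \label{lem:poly}
Suppose that Assumption~\ref{as:smooth} holds and that $q < 1$. If $(\Omega_i, \Omega_j)$ is an admissible leaf and $\vy \in \Omega_j$, then some polynomial $T$ of total degree less than $k$ satisfies $|\cC(\vx,\vy) - T(\vx)| \leq \delta$ for all $\vx \in \Omega_i$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

To each node $\Omega_i$ we attach an orthogonal projector $\mP_i$ on $\R^{n_i}$. At level $L$, it is the identity. At every other level, its range consists of the polynomials of total degree less than $k$, evaluated at the grid points in $\Omega_i$. Every $\mP_i$ thus has rank at most
\[
\rho = \max\{r_{k,d},\, p\}, \quad\text{where}\quad r_{k,d} = \binom{k+d-1}{d} \quad\text{and}\quad p = \max\{ n_i : \Omega_i \text{ is at level } L \}.
\]
Write $\mC_{i,j} = \mC(\idx(\Omega_i), \idx(\Omega_j))$ and $\rvZ_{i,s} = \rvX_s(\idx(\Omega_i))$. The HCov estimate $\CHM$ \cite[algorithms 3.1 and 3.2]{ado} is the $n \times n$ matrix with blocks
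\begin{equation} \label{eq:hcov}
\widehat{\mC}_{i,j} = \frac{1}{m} \sum_{s=1}^m (\mP_i \rvZ_{i,s})(\mP_j \rvZ_{j,s})\tp, \qquad (i,j) \in \mathcal{X}.
\end{equation}

\subsection{Error Analysis}

In the following statement, $\lesssim_{c,d}$ and $\gtrsim_{c,d}$ denote inequalities that hold with a suitable positive factor depending only on $c$ and $d$.

\begin{theorem} \label{thm:main}
Suppose that Assumption~\ref{as:smooth} holds and that $q < 1$. Then, with $N = (4\sqrt{d}/\eta + 6)^d$,
\begin{equation} \label{eq:explicit}
\E\|\CHM - \mC\|_\frob^2 \leq \frac{2c^2 n^2 q^{2k}}{(1-q)^2}\, \|\cC\|_\infty^2 + \frac{3NL\rho}{m}\, \|\mC\|_\frob^2.
\end{equation}
In particular, if $\eta < \min\{1, (\gamma\sqrt{d})^{-1}\}$, then
\begin{equation} \label{eq:rate}
\E\|\CHM - \mC\|_\frob^2 \lesssim_{c,d} \frac{L n^2 q^{2k}}{(1-q)^2}\, \|\cC\|_\infty^2 + L\eta^{-d} \left( \frac{\rho}{m} + \sqrt{\frac{\rho}{m}} \right)^2 \|\mC\|_\frob^2,
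\end{equation}
and for any $\epsilon \in (0,1)$, the conditions
\begin{equation} \label{eq:km}
k \gtrsim_{c,d} \frac{\log(\epsilon^{-1} n \sqrt{L}) + \log\frac{1}{1-q} + 1}{\log(1/q)} \quad\text{and}\quad m \gtrsim_{c,d} \frac{L\eta^{-d}\rho}{\epsilon^2}
\end{equation}
ensure that $\E\|\CHM - \mC\|_\frob^2 \leq \epsilon^2 (\|\cC\|_\infty^2 + \|\mC\|_\frob^2)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The assertions \eqref{eq:rate} and \eqref{eq:km} make up \cite[theorem 3.1]{ado}. The explicit bound \eqref{eq:explicit} and its proof give somewhat more, as we now explain.
\begin{itemize}
\item \underline{Regularization bias.} The first term has no factor of $L$. The leaves tile the matrix, so each entry is counted once, whatever the depth of the tree.

\item \underline{Sampling error.} The second term has no $(\rho/m)^2$ contribution. In \cite{ado} that contribution enters through the spectral norm, which our proof does not use. The factor of $L$ remains because we bound each level separately.

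\item \underline{Dependence on the distribution.} Gaussianity is used in one place, as the identity $\E(\vv\tp\rvX_1)^4 = 3(\vv\tp\mC\vv)^2$. Suppose instead that the samples are i.i.d.\ with mean zero and covariance $\mC$, and that $\E(\vv\tp\rvX_1)^4 \leq \kappa(\vv\tp\mC\vv)^2$ for all $\vv \in \R^n$. The same proof then gives \eqref{eq:explicit} with $\kappa$ in place of the factor $3$.
\end{itemize}

\section{Conclusions}

We have shown that the error bound for HCov follows from a bias--variance decomposition and a scalar fourth moment, with no random matrix theory. The argument sharpens both terms of the bound and extends it to samples of bounded kurtosis. It depends on the estimator being linear in the sample covariance, and so it does not address the positive definite variant RSCov that is also proposed in \cite{ado}.

\appendix

\section{Proof of Lemma~\ref{lem:poly}} \label{app:poly}

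If $\Omega_i$ is a single point, take $T$ constant. Otherwise admissibility forces $i \neq j$, so $\vy \notin R_i$. Fix $\vxi \in \Omega_i$. For $\vx \in \Omega_i$, put $\vh = \vx - \vxi$ and $g(t) = \cC_*(\vxi + t\vh, \vy)$. The cube $R_i$ is convex, so $g$ is analytic on $[0,1]$. Its $\nu$th Taylor coefficient at $0$ is
\[
a_\nu(\vx) = \frac{1}{\nu!} \bigl[(\vh \cdot \nabla)^\nu \cC_*(\cdot,\vy)\bigr](\vxi),
\]
which is a polynomial in $\vx$ of degree at most $\nu$. Admissibility gives $\|\vh\|_1 \leq \sqrt{d}\,\diam(\Omega_i) \leq \eta\sqrt{d}\, \|\vxi - \vy\|_2$. Hence, by Assumption~\ref{as:smooth},
\[
|a_\nu(\vx)| \leq \frac{\|\vh\|_1^\nu}{\nu!} \max_{|\alpha| = \nu} |\partial_\vx^\alpha \cC_*(\vxi,\vy)| \leq c\, \|\cC\|_\infty\, q^\nu.
\]
Since $q < 1$, the Taylor series of $g$ has radius of convergence greater than $1$, and by the identity theorem its sum equals $g$ on all of $[0,1]$. Taking $t = 1$ and $T = \sum_{\nu < k} a_\nu$, we obtain $|\cC(\vx,\vy) - T(\vx)| \leq c\, \|\cC\|_\infty \sum_{\nu \geq k} q^\nu = \delta$. \qed

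\section{Proof of Theorem~\ref{thm:main}} \label{app:main}

\begin{lemma}[Error on One Block] \label{lem:local}
If Assumption~\ref{as:smooth} holds and $q < 1$, then for every $(i,j) \in \mathcal{X}$,
\[
\E\|\widehat{\mC}_{i,j} - \mC_{i,j}\|_\frob^2 \leq 2\delta^2 n_i n_j + \frac{3\rho}{2m} \left( \|\mC_{i,i}\|_\frob^2 + \|\mC_{j,j}\|_\frob^2 \right).
\]
\end{lemma}

\begin{proof}
Let $\rvY_i = \mP_i\rvZ_{i,1}$ and $\rvY_j = \mP_j\rvZ_{j,1}$. By \eqref{eq:hcov}, $\widehat{\mC}_{i,j}$ is the average of $m$ independent copies of $\rvY_i\rvY_j\tp$. This matrix has mean $\mP_i\mC_{i,j}\mP_j$ and squared Frobenius norm $\|\rvY_i\|_2^2\|\rvY_j\|_2^2 \leq \frac12(\|\rvY_i\|_2^4 + \|\rvY_j\|_2^4)$. Splitting the error into squared bias and variance, and bounding the variance of one copy by its second moment, gives
\[
\E\|\widehat{\mC}_{i,j} - \mC_{i,j}\|_\frob^2 \leq \|\mC_{i,j} - \mP_i\mC_{i,j}\mP_j\|_\frob^2 + \frac{\E\|\rvY_i\|_2^4 + \E\|\rvY_j\|_2^4}{2m}.
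\]

The bias vanishes at level $L$. At any other level the leaf is admissible, so by Lemma~\ref{lem:poly} each column of $\mC_{i,j}$ is entrywise within $\delta$ of a vector in the range of $\mP_i$. By symmetry, the same holds for the rows and $\mP_j$. The Pythagorean theorem then gives
\[
\|\mC_{i,j} - \mP_i\mC_{i,j}\mP_j\|_\frob^2 = \|(\mI - \mP_i)\mC_{i,j}\|_\frob^2 + \|\mP_i\mC_{i,j}(\mI - \mP_j)\|_\frob^2 \leq 2\delta^2 n_i n_j.
\]

For the fourth moments, let $\vv_1, \ldots, \vv_t$ be an orthonormal basis for the range of $\mP_i$, so that $t \leq \rho$. Each $\vv_a\tp\rvZ_{i,1}$ is a centered Gaussian with variance $\vv_a\tp\mC_{i,i}\vv_a$. By the Cauchy--Schwarz inequality,
\[
\E\|\rvY_i\|_2^4 = \E\Bigl( \sum_{a=1}^t (\vv_a\tp\rvZ_{i,1})^2 \Bigr)^2 \leq \rho \sum_{a=1}^t \E(\vv_a\tp\rvZ_{i,1})^4 = 3\rho \sum_{a=1}^t (\vv_a\tp\mC_{i,i}\vv_a)^2 \leq 3\rho\, \|\mC_{i,i}\|_\frob^2.
\]
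The last step is Bessel's inequality for the orthonormal matrices $\vv_a\vv_a\tp$. The same bound holds with $j$ in place of $i$.
\end{proof}

\begin{lemma} \label{lem:count}
For each $i$, there are at most $N = (4\sqrt{d}/\eta + 6)^d$ indices $j$ with $(i,j) \in \mathcal{X}$.
\end{lemma}

\begin{proof}
This is clear at level $1$. Otherwise, let $(\Omega_{i'}, \Omega_{j'})$ be the parent of the leaf $(\Omega_i,\Omega_j)$, and note that $i$ determines $i'$. We have $R_{j'} = R_{i'} + w\va$, where $w$ is the side length of $R_{i'}$ and $\va \in \mathbb{Z}^d$. The parent is not admissible, so
\[
w(\|\va\|_\infty - 1) \leq \dist(\Omega_{i'}, \Omega_{j'}) < w\sqrt{d}/\eta.
\]
This leaves at most $(2\sqrt{d}/\eta + 3)^d$ choices for $\va$, and each gives at most $2^d$ choices for $j$.
\end{proof}

We now sum Lemma~\ref{lem:local} over the leaves. They tile the matrix, so $\sum_{(i,j) \in \mathcal{X}} n_i n_j = n^2$. Using the symmetry of $\mathcal{X}$ and then Lemma~\ref{lem:count},
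\[
\E\|\CHM - \mC\|_\frob^2 \leq 2\delta^2 n^2 + \frac{3\rho}{m} \sum_{(i,j) \in \mathcal{X}} \|\mC_{i,i}\|_\frob^2 \leq 2\delta^2 n^2 + \frac{3N\rho}{m} \sum_{i} \|\mC_{i,i}\|_\frob^2.
\]
On each of the $L$ levels, the blocks $\mC_{i,i}$ are disjoint submatrices of $\mC$. The last sum is therefore at most $L\|\mC\|_\frob^2$, which proves \eqref{eq:explicit}.

If $\eta < 1$, then $N \leq (10\sqrt{d})^d\eta^{-d}$, and \eqref{eq:rate} follows. Finally, take the constants in \eqref{eq:km} to be $\max\{1, \log(\sqrt{2}\,c)\}$ for $k$ and $3(10\sqrt{d})^d$ for $m$. The three terms in the numerator of the condition on $k$ are nonnegative, so that condition implies
\[
k\log\frac{1}{q} \geq \log\frac{\sqrt{2}\,c\,n}{\epsilon(1-q)}.
\]
The first term of \eqref{eq:explicit} is then at most $\epsilon^2\|\cC\|_\infty^2$, and the condition on $m$ makes the second at most $\epsilon^2\|\mC\|_\frob^2$. \qed

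\end{document}
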